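\documentclass[nofootinbib,aps,pra,11pt]{revtex4-2}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{Learning electron--phonon Hamiltonians at the Heisenberg limit without access to the phonons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Heisenberg-limited protocols for learning a many-body Hamiltonian usually apply control to every mode whose parameters they estimate. The phonons of a solid cannot be controlled in this way, and we show that they need not be. We consider lattice fermions with arbitrary finite-range interactions, coupled linearly to a finite-range harmonic system of bosons that is never prepared, controlled or measured. Suppose that the bosons are gapped, and that each boson is the only one coupled to some fermionic term, as in the Hubbard--Holstein model. Then every fermionic coefficient, every coupling and every entry of the bosonic Hamiltonian can be learned to root-mean-square error $\eps$ with total evolution time $\bigO(1/\eps)$ and $\bigO(\log^2(1/\eps))$ experiments, independent of system size. The bosons may start in any state with bounded second moments, such as a thermal state at any fixed temperature, and are never reset. The protocol uses fermionic Gaussian states, polynomially many ideal fermionic linear optics pulses per site, and occupation measurements. It needs no ancillae and tolerates a constant amount of state preparation and measurement error. A version for qubits covers Jaynes--Cummings lattices. The gap is needed only for the fermionic coefficients. Without the condition on the couplings, we learn any fixed number of derivatives of the bosonic response function in time $\eps^{-1}\mathrm{polylog}(1/\eps)$.
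\end{abstract}

\maketitle

\section{Introduction}

Recovering the Hamiltonian of a quantum system from its dynamics is a basic step in calibrating a simulator or characterizing a material. The main cost is the total time for which the system must evolve. Repeating short experiments gives error $\eps$ in time of order $1/\eps^2$, the standard quantum limit. For a bounded term of the Hamiltonian no protocol can use less than order $1/\eps$, the Heisenberg limit.

Huang, Tong, Fang and Su reached the Heisenberg limit for many-qubit systems, at a cost independent of system size, by using random pulses to cut the system into independent clusters \cite{HTFS}. Dutkiewicz, O'Brien and Schuster showed that thermalizing systems require some form of control \cite{DOS}. Later protocols handle unknown interaction structure \cite{BLMT}, replace the pulses by static fields \cite{Static,Prethermal}, or confine the readout to one qubit while controlling all of them \cite{LocalProbe}. The limit has also been reached for bosons \cite{Li,Mobus} and for Fermi--Hubbard models \cite{Ni,MH}. Mirani and Hayden \cite{MH}, whose protocol is our starting point, use only Gaussian states, fermionic linear optics (FLO) and occupation measurements, together with $\bigO(N)$ ancillary modes for $N$ sites. They ask whether the ancillae can be removed, and whether Hamiltonians that mix bosons with fermions or qubits, such as the Jaynes--Cummings model, can be learned at the Heisenberg limit.

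For spins coupled to bosons, Zhang, Lin, Narang and Luo give a Heisenberg-limited protocol that applies control operations to the bosons \cite{Hybrid}. In the most common mixed system, electrons coupled to phonons, such operations are not available. The phonons are hot, they cannot be addressed, and they carry excitations away through a continuum of modes. They are an environment, and the guarantees for learning an environment are weaker. Gaussian memory kernels in many-body systems have been learned at the standard quantum limit \cite{NonMarkov}. That limit cannot be beaten for general Markovian dissipation \cite{ZZPJ,ChenYu}. Indirect tomography of quadratic Hamiltonians \cite{BMN} and quantum probe tomography \cite{CCH} recover hidden parameters, but without Heisenberg scaling. Heisenberg scaling in the presence of non-Markovian noise has been studied for a single parameter of the controlled system \cite{Shravan}.

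In this work we show that an extended harmonic environment can be learned at the Heisenberg limit, together with the interacting system that it couples to, by acting on the system alone. The cost is independent of system size, and the leading constant is independent of temperature. Recovering all the parameters requires a gap and a condition that fixes the bosonic coordinates, both stated in Section~\ref{sec:model}. The result covers Hubbard--Holstein models with dispersive optical phonons and Jaynes--Cummings lattices. For this class it answers both questions of \cite{MH}, using the same fermionic operations and no ancillae. We know of no earlier size-independent Heisenberg-limited protocol for the parameters of an inaccessible environment.

The protocol excites the bosons only virtually. Pulses on the fermions turn the coupling into a smooth force whose frequency lies outside the bosonic spectrum. A fermionic interferometer then accumulates a phase proportional to time. This phase is fixed by commutators of the bosonic operators, which are numbers, so it does not depend on the bosonic state. The mechanism is familiar from trapped-ion gates \cite{SM}, lock-in sensing \cite{Kotler} and multiqubit noise spectroscopy \cite{PNV}. The difficulty is to use it everywhere at once, because the bosons couple all the interferometers to one another and cannot be cut into clusters. We separate oscillating interferometers in frequency. Static ones cannot be separated in this way, so we use the estimated equation of motion of the bosons to make each of them blind to distant forces. Feeding an estimate back into the experiment is in the spirit of \cite{DOS,BLMT}. Random reshaping \cite{HTFS,Campbell} and robust phase estimation \cite{KLY} are the other established tools that we use.

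Section~\ref{sec:model} gives the model and the theorems. Section~\ref{sec:single} treats one oscillator. Sections~\ref{sec:reshape} to~\ref{sec:general} build the many-body protocol, and Section~\ref{sec:discussion} discusses its limits. Appendices~\ref{app:reshape} and~\ref{app:rpe} bound the reshaping error and the phase estimation error.

\section{Results}

\subsection{Model and statement of results}\label{sec:model}

The $N$ sites are the vertices of a connected graph in which every ball of radius $R$ has at most $C_0(1+R)^d$ sites. Any connected region of a $d$-dimensional lattice qualifies. Each site carries a bounded number of bosonic modes and a bounded, nonzero number of fermionic modes. We collect all bosonic positions and momenta in a vector $r=(r_x)$, with $[r_x,r_y]=iJ_{xy}$ for the standard symplectic matrix $J$. The Hamiltonian is
\begin{equation}\label{eq:H}
H=H_B+\sum_a P_a\,(\lambda_a+v_a\cdot r),\qquad H_B=\tfrac12\, r^{\tp}Kr .
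\end{equation}
Each $P_a$ is a known Hermitian product of an even number of Majorana operators, at least $2$ and at most $2k$, with $P_a^2=1$. Different terms use different sets of Majorana operators. The unknowns are the numbers $\lambda_a$, the vectors $v_a$ and the symmetric matrix $K\ge0$, all real with entries in $[-1,1]$. Each term is attached to a site, and $P_a$ and $v_a$ are supported within distance $\ell$ of it. The matrix $K$ also has range $\ell$. We assume $N\ge 2k+2$; a smaller system can be padded with idle modes. We call $H$ \emph{gapped} if $K\ge\omega_0$ for a known constant $\omega_0>0$.

A canonical transformation of the bosons is invisible to an observer who sees only the fermions. To speak of the entries of $K$ we must therefore fix the bosonic coordinates. We consider two cases:
\begin{enumerate}
\item[(I)] $H_B=\frac12\,p\cdot p+\frac12\,q^{\tp}Dq$, the $v_a$ involve only positions, and $\cQ$ is the set of positions;
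\item[(II)] $K$ is general and $\cQ$ is the set of all positions and momenta.
\end{enumerate}
We call $H$ \emph{anchored} if, in one of these cases, every $x\in\cQ$ has a known term $a(x)$ with $v_{a(x)}=g_xe_x$. Here $e_x$ is a unit coordinate vector, and the unknown $g_x$ is at least a known constant $g_0>0$. In case (II) we take the two $g_x$ of a mode to be equal, which can be arranged by rescaling its position and momentum.

For example, take a Hubbard Hamiltonian and add phonons with dynamical matrix $D$ and couplings $g_iq_i(n_{i\uparrow}+n_{i\downarrow}-1)$. If the $g_i$ are bounded below, this Hubbard--Holstein model is anchored, in case (I), by the terms $2n_{i\uparrow}-1$. Further couplings, such as a dependence of the hopping on the displacements, are allowed. We will also allow qubits in place of the fermionic modes, with Pauli strings of weight at most $k$ as the $P_a$. The Jaynes--Cummings coupling $g(\sigma^+b+\sigma^-b^\dagger)=g(Xq-Yp)/\sqrt2$ is then anchored in case (II).

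The initial state of the whole system is unknown and arbitrary, except that
\begin{equation}\label{eq:theta}
\langle r_x^2\rangle\le\Theta\quad\text{for all }x,
\end{equation}
for a known $\Theta\ge1$. A thermal state of a gapped $H_B$ at inverse temperature $\beta$ has $\Theta=\bigO(1+1/\beta)$. The experiments are performed one after another on the same sample. Each begins with the bosons in whatever state the previous one left behind.

\begin{theorem}\label{thm:main}
Fix $\gamma>0$. Let $0<\eps<1/2$ and $\eps_*=\min(\eps,\Theta^{-\gamma})$. Suppose that $H$ is anchored and gapped and that the initial state satisfies Eq.~\eqref{eq:theta}. Given the ability to
\begin{enumerate}
\item prepare two-mode Gaussian states of the fermions,
\item evolve forward in time under $H$,
\item apply instantaneous two-mode FLO unitaries to the fermions, and
\item measure fermionic occupation numbers,
\end{enumerate}
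every $\lambda_a$ and every entry of $v_a$ and $K$ can be estimated with root-mean-square (RMS) error at most $\eps$. The resources are:\footnote{Constants may depend on $C_0,d,k,\ell,g_0,\omega_0,\gamma$ and the number of modes per site. They never depend on $N$, $\eps$ or $\Theta$.}
\begin{enumerate}
\item total evolution time $\bigO(1/\eps_*)=\bigO(1/\eps+\Theta^{\gamma})$;
\item $\bigO(\log^2(1/\eps_*))$ experiments;
\item no ancillae, and no operation on the bosons;
\item $N\,\mathrm{poly}(1/\eps_*)$ FLO unitaries, each of bounded range.
\end{enumerate}
The protocol tolerates a sufficiently small constant amount of state preparation and measurement (SPAM) error. If $H$ is anchored but not gapped, the same holds for the entries of $v_a$ and $K$. Everything also holds for qubits, with stabilizer states and Clifford gates in place of Gaussian states and FLO unitaries.
\end{theorem}

The dependence on $\eps$ is optimal, because changing one $\lambda_a$ by $\bigO(\eps)$ changes $H$ by $\bigO(\eps)$ in norm, which takes time $\Omega(1/\eps)$ to detect \cite{HTFS}. With no bosons, the theorem gives an ancilla-free protocol for every finite-range fermionic Hamiltonian on these graphs.

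Without anchors we can still learn quantities that do not depend on the bosonic coordinates. Put $A=JK$, so that $r(t)=e^{tA}r$ under $H_B$. The response function is
\begin{equation}\label{eq:moments}
-i\,[v_a\cdot r(t),\,v_b\cdot r]=v_a^{\tp}e^{tA}Jv_b=\sum_{n\ge0}\frac{t^n}{n!}\,m^{(n)}_{ab},\qquad m^{(n)}_{ab}=v_a^{\tp}A^nJv_b .
\end{equation}

\begin{theorem}\label{thm:general}
Fix $\gamma>0$ and an integer $n\ge0$. Let $H$ be any Hamiltonian of the form \eqref{eq:H}, not necessarily anchored or gapped, and assume Eq.~\eqref{eq:theta}. With the operations of Theorem~\ref{thm:main}, every $m^{(n)}_{ab}$ can be estimated with RMS error at most $\eps$ in total evolution time $\eps_*^{-1}\mathrm{polylog}(1/\eps_*)$, independent of $N$. If $H$ is gapped, so can every $\lambda_a$.
\end{theorem}

In the proofs we write $\eps$ for $\eps_*$, so that $\Theta\le\eps^{-1/\gamma}$. We may assume that $\eps$ is below a small constant, and it suffices to reach error $\bigO(\eps)$. Then $T=\eps^{-2}$ is an upper bound on the total evolution time. The letters $C,c$ denote positive constants, and $\|\xi\|_4=(\E|\xi|^4)^{1/4}$ for a random variable $\xi$.

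\subsection{Learning a single oscillator}\label{sec:single}

The idea is already visible for $H=\frac12(p^2+\omega^2q^2)+P(\lambda+gq)$. Suppose that pulses let us replace $P$ by $f(s)Z+f'(s)$ at time $s$, where $Z$ belongs to a qubit and $f,f'$ are small functions of our choice. We call the first term a \emph{meter} and the second a \emph{source}. The qubit acquires the relative phase $2\int f(s)(\lambda+gq(s))\,ds$, where $q(s)$ is the sum of the free motion and the response to the source.

The free motion is unknown and would dephase the qubit. However, it enters only through the Fourier transform of $f$ at $\omega$. This is negligible if $f$ is a slowly varying envelope times $\cos\Omega s$ with $\Omega$ far from $\omega$. A source at the same frequency then leaves a phase proportional to $t\,g^2/(\Omega^2-\omega^2)$, where $t$ is the duration. Two values of $\Omega$ determine $g$ and $\omega$. If $\omega>0$, the choice $\Omega=0$ with no source gives a phase proportional to $t\lambda$.

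Phases that grow linearly in time are turned into estimates by robust phase estimation (RPE) \cite{KLY}. We need a version that allows dependent outcomes and a slow drift. It is proved in Appendix~\ref{app:rpe}.

\begin{lemma}\label{lem:rpe}
Let $|\nu|\le\nu_0$ for a constant $\nu_0$. Put $t_i=2^i/\nu_0$ for $i=0,\dots,I$, where $I$ is the first index with $t_I\ge1/\eps$. At stage $i$, collect $n_i=C(I-i+1)$ outcomes in $\{\pm1\}$ of each of two types, with $C$ large enough. Let $\nu$ and a number $b\ge0$ be determined before the first stage. Suppose that, outside an event of probability $\eps^4$, the following holds at every stage with $bt_i\le1$: the mean of each outcome, conditioned on the past, is within $1/8$ of $\cos\nu t_i$ or $\sin\nu t_i$, according to its type. Then there is an estimator with $\|\hat\nu-\nu\|_4\le C(\eps+\|b\|_4)$.
\end{lemma}

Note that $\sum_in_it_i=\bigO(1/\eps)$ and $\sum_in_i=\bigO(\log^2(1/\eps))$.

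\subsection{Reshaping without ancillae}\label{sec:reshape}

We now construct meters and sources throughout the lattice, using the fermions of the sample itself as memory.

Partition the sites into \emph{cells} of bounded diameter with at least $2k+2$ sites each. To do so, take a maximal set of sites at mutual distance greater than $4k+4$ and assign every site to a nearest one. Each cell then contains more than $4k$ Majorana operators.

A \emph{test} is located at a site and consists of a bounded number $n$ of \emph{channels}. A channel $\alpha$ specifies a term $a_\alpha$ at bounded distance from that site, a type (meter or source), and an amplitude $f_\alpha(s)$ with $|f_\alpha|\le1/n$. The \emph{patch} of the test is the union of the cell containing its site and the cells that meet some $P_{a_\alpha}$. A \emph{batch} is a set of tests whose sites are separated by a large enough constant distance. We require that the patches be disjoint, that no $P_b$ meet two of them, and that the vectors $v_{a_\alpha}$ of one test vanish at the site of every other test. By greedy coloring, a family with $\bigO(1)$ tests per site splits into $\bigO(1)$ batches. Each experiment runs all the tests of one batch at once.

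Each test has a \emph{register} in the cell containing its site. The register consists of a meter mode with Majorana operators $\gamma_1,\gamma_2$, a partner mode with a Majorana operator $\eta$, and $k$ \emph{filler} modes. The even operators
\begin{equation}
X=i\gamma_1\eta,\qquad Y=i\gamma_2\eta,\qquad Z=-i\gamma_1\gamma_2
\end{equation}
obey the Pauli algebra. An experiment starts by emptying the fillers and preparing a two-mode Gaussian state with $X=1$. It ends by measuring $X$ or $Y$, which takes one FLO unitary and one occupation measurement.

Suppose that $P_{a_\alpha}$ has degree $2h$. For a meter channel let $\sZ_\alpha$ be $Z$ times the parities of $h-1$ fillers. For a source channel let $\sZ_\alpha$ be the product of the parities of $h$ fillers. All the $\sZ_\alpha$ commute. There is a signed permutation of the Majorana operators of the patch that takes $P_{a_\alpha}$ to $\sZ_\alpha$. We can give it determinant one by changing the sign of a Majorana operator outside $P_{a_\alpha}$. It is then implemented by a product $S_\alpha$ of $\bigO(1)$ two-mode FLO unitaries, with $S_\alpha^\dagger P_{a_\alpha}S_\alpha=\sZ_\alpha$.

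At time $s$ we draw a random unitary $U$ as follows.
\begin{enumerate}
\item Each test picks one of its $n$ channels $\alpha$ uniformly. Let $S$ be the product of the chosen $S_\alpha$.
\item Assign a sign to every Majorana operator, with an even number of minus signs in each cell. Write $\sigma^b$ for the product of the signs in $P_b$. Start from the uniform distribution on such assignments, and on each patch multiply it by the weight $1+nf_\alpha(s)\,\sigma^{a_\alpha}$.
\item Let $V$ be the product of the Majorana operators with minus signs, and put $U=VS$.
\end{enumerate}
The operator $V$ is a product of FLO unitaries within cells, and $V^\dagger P_bV=\sigma^bP_b$.

\begin{lemma}\label{lem:average}
The average of $U^\dagger HU$ is
\begin{equation}\label{eq:Hbar}
\bar H(s)=H_B+\sum_\alpha f_\alpha(s)\,\sZ_\alpha\,(\lambda_{a_\alpha}+v_{a_\alpha}\cdot r),
\end{equation}
where the sum runs over all channels of the batch.
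\end{lemma}

\begin{proof}
Under the uniform distribution, a product of signs has mean zero unless its index set is a union of cells. The symmetric difference of the index sets of two terms has at most $4k$ elements, so it is a union of cells only if it is empty. The weights in step 2 therefore define a probability distribution. Fix the chosen channels. A term $P_b$ that meets a cell outside the patches has $\E\sigma^b=0$. Any other term lies in a single patch, where $\E\sigma^b$ is $nf_\alpha(s)$ if $b=a_\alpha$ and zero otherwise. Since $U^\dagger P_bU=\sigma^bS^\dagger P_bS$, averaging over the chosen channels gives Eq.~\eqref{eq:Hbar}.
\end{proof}

For qubits, $X,Y,Z$ act on one qubit of the register, the fillers are qubits in the state $|0\rangle$, and $S_\alpha$ is a Clifford unitary on the patch. We take $V$ to be a uniformly random Pauli string, reweighted in the same way, with $\sigma^b$ defined by $V^\dagger P_bV=\sigma^bP_b$. Lemma~\ref{lem:average} holds because $\sigma^b\sigma^{b'}$ has uniform mean zero for $b\ne b'$. The rest of the proof is the same for qubits and fermions.

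An experiment of duration $t$ is divided into steps of length $\tau$. Each step applies $U^\dagger e^{-i\tau H}U$, with a fresh $U$ drawn using the amplitudes at the start of the step. We always take $t\ge\eps^{-1/2}$.

Our SPAM assumption is that, conditioned on the past, each register starts within trace distance $\delta_0$ of its intended state, and each readout is wrong with probability at most $\delta_0$. The faulty operations act only on the fermions. Errors at different registers may be correlated.

\subsection{The phase recorded by a meter}\label{sec:phase}

The dynamics generated by $\bar H(s)$ can be solved exactly. Fix one test and put $\sigma^+=(X+iY)/2$. Split the sum in Eq.~\eqref{eq:Hbar} into the meter channels of this test and all the other channels:
\begin{equation}
\bar H(s)=H_B+Z\,\bigl(\Lambda(s)+F(s)\cdot r\bigr)+G(s)\cdot r+\Lambda'(s).
\end{equation}
The coefficients $\Lambda,\Lambda'$ and the entries of $F,G$ are fermionic operators that commute with each other and with $Z$ and $\sigma^+$. We may treat them as numbers. The quantities $\Lambda$ and $F$ depend only on the fillers of this test.

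\begin{lemma}\label{lem:exact}
Let $O(s)$ be $\sigma^+$ evolved in the Heisenberg picture under $\bar H$ over the interval $[s,t]$. Then
\begin{equation}\label{eq:exact}
O(s)=\sigma^+\exp\Bigl(2i\,y(s)\cdot r+2i\int_s^t\bigl(\Lambda+y^{\tp}JG\bigr)\,ds'\Bigr),\qquad
y(s)=\int_s^te^{(s'-s)A^{\tp}}F(s')\,ds' .
\end{equation}
\end{lemma}

\begin{proof}
Take $s=0$. Define
\[
\mathsf B[F]=\int_0^tF(s)\cdot e^{sA}r\,ds,\qquad
\mathsf R[F,G]=\iint_{0<s'<s<t}F(s)^{\tp}e^{(s-s')A}JG(s')\,ds'\,ds .
\]
Then $[\mathsf B[F],\mathsf B[G]]=i(\mathsf R[F,G]-\mathsf R[G,F])$ is a number, so the Magnus series stops at second order. In the interaction picture of $H_B$, the propagator for $Z=\pm1$ is
\[
U_\pm=\exp\Bigl(-i\mathsf B[G\pm F]-\tfrac i2\mathsf R[G\pm F,G\pm F]-i\textstyle\int(\Lambda'\pm\Lambda)\Bigr).
\]
We have $O(0)=\sigma^+U_+^\dagger U_-$. Merging the two exponentials contributes $i(\mathsf R[F,G]-\mathsf R[G,F])$ to the exponent, and the quadratic terms contribute $i(\mathsf R[F,G]+\mathsf R[G,F])$. Hence $U_+^\dagger U_-=\exp(2i\mathsf B[F]+2i\mathsf R[F,G]+2i\int\Lambda)$. Finally, $\mathsf B[F]=y(0)\cdot r$ and $\mathsf R[F,G]=\int y^{\tp}JG$.
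\end{proof}

The bosonic state enters only through $y(0)\cdot r$. To make this small we need two decay estimates. First,
\begin{equation}\label{eq:cone}
|(e^{sA})_{xy}|\le C(1+s)\exp\Bigl(-\frac{\dist(x,y)}{C(1+s)}\Bigr)\qquad(s\ge0).
\end{equation}
To see this, write $e^{sA}=1+\int_0^sJK^{1/2}e^{s'K^{1/2}JK^{1/2}}K^{1/2}\,ds'$. The exponential under the integral is orthogonal, so $\|e^{sA}\|\le1+s\|K\|$. The power series and the finite range of $A$ give a second bound, $|(e^{sA})_{xy}|\le e^{Cs-\dist(x,y)/\ell}$. Together these imply Eq.~\eqref{eq:cone}.

Second, put $\cS=(i\Omega+A^{\tp})^{-1}$. For each fixed $l$,
\begin{equation}\label{eq:decay}
|(\cS^l)_{xy}|\le Ce^{-c\dist(x,y)}
\end{equation}
in either of two situations. One is $\Omega\ge\Omega_0$ for a large constant $\Omega_0$, where we expand in powers of $1/\Omega$. The other is $\Omega=0$ with $H$ gapped. There $\cS=JK^{-1}$, and we use the geometric series $K^{-1}=\|K\|^{-1}\sum_n(1-K/\|K\|)^n$, whose $n$th term has range $n\ell$ \cite{DMS}.

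Fix a smooth function $W:\mathbb R\to[0,1]$, supported in $(0,1)$ and not identically zero. Put $\mu_1=\int W$, $\mu_2=\int W^2$ and $w(s)=W(s/t)$. Every amplitude that we use is a constant times $w(s)\cos(\Omega s+\varphi)$. Here $\Omega\le1/\eps$ is in one of the two situations above. The meter channels of a test share one frequency and have $\varphi=0$, so $F(s)=w(s)\cos(\Omega s)F_0$.

Integrate by parts $n$ times in the definition of $y$. All boundary terms at $t$ vanish, and
\begin{equation}\label{eq:adiabatic}
y(s)=\re\Bigl[e^{i\Omega s}\sum_{l=0}^{n-1}(-1)^{l+1}w^{(l)}(s)\,\cS^{l+1}F_0\Bigr]+y^{\rm rem}(s).
\end{equation}
The remainder is $(-1)^n\re\,[e^{i\Omega s}\int_s^te^{(s'-s)(A^{\tp}+i\Omega)}w^{(n)}(s')\,ds'\;\cS^nF_0]$. Define the envelope
\[
\varpi(x)=\exp\bigl(-\dist(x,\text{site of the test})/(C_1T)\bigr)
\]
with $C_1$ a large constant. Polynomial growth gives $\sum_x\varpi(x)\le CT^d$. Equations~\eqref{eq:cone} and~\eqref{eq:decay} give $|y^{\rm rem}_x(s)|\le Ct^{2-n}\varpi(x)$. Since $t\ge\eps^{-1/2}$, for any fixed $m$ we can choose $n$ so that
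\begin{equation}\label{eq:rem}
|y^{\rm rem}_x(s)|\le\eps^m\varpi(x),\qquad y(0)=y^{\rm rem}(0).
\end{equation}
The second statement holds because all derivatives of $w$ vanish at $s=0$. The integer $n$ is used only in the analysis.

What remains of Eq.~\eqref{eq:exact} is the fermionic operator
\begin{equation}\label{eq:Phi}
\Phi=2\int_0^t\bigl(\Lambda+y^{\tp}JG\bigr)\,ds .
\end{equation}
The next lemma says that the actual pulsed experiment sees only $\Phi$. It is proved in Appendix~\ref{app:reshape}.

\begin{lemma}\label{lem:pulses}
There is a step length $\tau=1/\mathrm{poly}(1/\eps)$, independent of $N$, with the following property. For any experiment and any test in it, let $\rho$ be the state after preparation, conditioned on all earlier outcomes. Let $\langle X+iY\rangle$ be the expectation at the end of the experiment, averaged over the pulses. Then
\[
\E\,\bigl|\langle X+iY\rangle-2\Tr(\rho\,\sigma^+e^{i\Phi})\bigr|\le\eps^5,
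\]
where $\E$ averages over the earlier outcomes.
\end{lemma}

This gives a simple condition under which RPE succeeds. Let $\Pi$ project onto the empty state of the fillers of the test. Suppose that every experiment of stage $i$ satisfies
\begin{equation}\label{eq:criterion}
\|(\Phi-\nu t_i)\Pi\|\le(1+bt_i)/64 .
\end{equation}
The projector $\Pi$ commutes with $\sigma^+$ and $\Phi$, and the intended initial state has $\langle2\sigma^+\Pi\rangle=\langle\Pi\rangle=1$. Thus, when $bt_i\le1$,
\[
|2\Tr(\rho\,\sigma^+e^{i\Phi})-e^{i\nu t_i}|\le1/16+C\delta_0 .
\]
By Markov's inequality, the error in Lemma~\ref{lem:pulses} is at most $1/32$ in all $\bigO(\log^2(1/\eps))$ experiments of the test, outside an event of probability $\eps^4$. For small enough $\delta_0$, the outcomes of $X$ and $Y$ therefore satisfy the hypothesis of Lemma~\ref{lem:rpe}. Condition~\eqref{eq:criterion} is an operator bound, so the states of the other registers play no role.

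\subsection{Learning the bosonic Hamiltonian and the couplings}\label{sec:ac}

\subsubsection{Measuring the response in parallel}

Define the susceptibility
\begin{equation}
\chi(\Omega)=(i\Omega-A)^{-1}J,\qquad \chi_{ab}(\Omega)=v_a^{\tp}\chi(\Omega)v_b .
\end{equation}
An \emph{oscillating test} for nearby terms $a,b$ has two channels. The meter uses term $a$ with amplitude $\frac\kappa2w(s)\cos\Omega s$, where $0<\kappa\le1$. The source uses term $b$ with amplitude $\frac12w(s)\cos(\Omega s+\varphi)$. The choices $\varphi=0$ and $\varphi=-\pi/2$ will give the real and imaginary parts of $\chi_{ab}$. Let $L=C\log(1/\eps)$ with $C$ large, and let $M=C_0(1+L)^d$, rounded up.

\begin{lemma}\label{lem:ac}
Consider a batch of oscillating tests with frequencies in $[\Omega_0,1/\eps]$. Suppose that any two tests within distance $L$ have frequencies differing by at least $\Omega_0/M$. Then every test can estimate its value of $\nu=\re(e^{i\varphi}\chi_{ab}(\Omega))$ with $\|\hat\nu-\nu\|_4=\bigO(\eps)$. This takes total time $\bigO(1/\eps)$ and $\bigO(\log^2(1/\eps))$ experiments for the whole batch.
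\end{lemma}

\begin{proof}
Work in the range of $\Pi$ and insert Eq.~\eqref{eq:adiabatic} into Eq.~\eqref{eq:Phi}. By Eq.~\eqref{eq:rem}, the remainder contributes at most $C\eps^mT^{d+1}$, which is $o(1)$ as $\eps\to0$ for large $m$. Two integrations by parts give, for $\Delta\ne0$,
\begin{equation}\label{eq:osc}
\Bigl|\int w^{(l)}w\,e^{i\Delta s}\,ds\Bigr|\le\frac{C}{\Delta^2t}.
\end{equation}
In the same way $\int\Lambda=\bigO(1/t)$.

Consider first the source of the same test. Terms oscillating at $2\Omega$ are $\bigO(1/t)$ by Eq.~\eqref{eq:osc}. Among the other terms, $l=1$ vanishes because $\int w'w=0$, and those with $l\ge2$ are $\bigO(1/t)$. Since $-\bar{\cS}^{\tp}J=\chi(\Omega)$, the term $l=0$ contributes $\frac14\kappa\mu_2t\,\nu$ to $\Phi$.

Now consider another test at distance $R$. By Eq.~\eqref{eq:decay}, its contribution is at most $Ce^{-cR}$ times a bounded number of integrals of the form \eqref{eq:osc}, where $\Delta$ is a sum or difference of the two frequencies. Each integral is at most $CM^2/t$ if $R\le L$, and at most $Ct$ in any case. Summing over tests with polynomial growth gives
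\[
\bigl\|(\Phi-\tfrac14\kappa\mu_2t\,\nu)\Pi\bigr\|\le CM^2/t+Cte^{-cL/2}+o(1)=o(1).
\]

At stage $i$ of RPE, choose $t=\max(\eps^{-1/2},4t_i/\mu_2)$ and choose $\kappa$ so that $\frac14\kappa\mu_2t=t_i$. Then Eq.~\eqref{eq:criterion} holds with $b=0$. The total time is $\bigO(\sum_in_i(t_i+\eps^{-1/2}))=\bigO(1/\eps)$.
\end{proof}

To meet the hypothesis, color the sites with colors $c\in\{0,\dots,M-1\}$ so that sites within distance $L$ have different colors. Give each site the two frequencies
\[
\Omega_1=\Omega_0(1+c/M),\qquad \Omega_2=3\Omega_1 .
\]
The number of frequencies grows as $\eps$ decreases, but the number of batches does not.

\subsubsection{Recovering the parameters}

Suppose that $H$ is anchored. In case (I), put $E=D$ and $z=\Omega^2$. In case (II), put $E=-iJK$ and $z=\Omega$. For $y\in\cQ$ define
\begin{equation}
\Gamma_{ay}(z)=g_y\,\bigl[v_a^{\tp}(z-E)^{-1}\bigr]_y .
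\end{equation}
In case (I) the position block of $\chi$ is $(\Omega^2-D)^{-1}$, so $\Gamma_{ay}=\chi_{a,a(y)}$. In case (II), $\chi=-i(\Omega-E)^{-1}J$, so $\Gamma_{ay}=\pm i\chi_{a,a(\bar y)}$ with a known sign. Here $\bar y$ is the quadrature conjugate to $y$.

For each $y$, and each term $a$ within distance $2\ell$ of it, we estimate $\Gamma_{ay}$ at the two values $z_1,z_2$ belonging to the site of $y$. This is $\bigO(1)$ tests per site. Lemma~\ref{lem:ac} gives all these estimates, with error $\bigO(\eps)$ in $\|\cdot\|_4$, in time $\bigO(1/\eps)$.

Each $\Gamma_{ay}$ depends on parameters arbitrarily far away, so we must check that errors do not accumulate when we invert. Expanding the resolvent gives
\begin{align}
z^2\,\Gamma_{a(x)y}(z)&=z\,g_x^2\,\delta_{xy}+g_xg_yE_{xy}+g_xg_y\bigl[E^2(z-E)^{-1}\bigr]_{xy},\label{eq:inv1}\\
z\,\Gamma_{ay}(z)&=g_yv_{ay}+g_y\bigl[v_a^{\tp}E(z-E)^{-1}\bigr]_y .\label{eq:inv2}
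\end{align}
Let $\theta$ be the list of unknowns $g_x^2$, $g_xg_yE_{xy}$ and, for terms that are not anchors, $g_yv_{ay}$. We include only the entries allowed by the range $\ell$. The list lies in the set $\mathcal B$ where each $g_x^2$ is in $[g_0^2,1]$ and every other entry is in the complex unit disc. On $\mathcal B$, each entry of $g$, $E$ and $v$ is a bounded Lipschitz function of $\bigO(1)$ entries of $\theta$.

For $x=y$, use Eq.~\eqref{eq:inv1} at $z_1$ and $z_2$, and solve the resulting linear system for $g_x^2$ and $g_x^2E_{xx}$. Since $z_2\ge3z_1$, the last term of Eq.~\eqref{eq:inv1} enters the solution with coefficients at most $3/2$. For the other unknowns use Eqs.~\eqref{eq:inv1} and~\eqref{eq:inv2} at $z_1$. The result is an identity
\begin{equation}
\theta=\mathcal L(\Gamma)+\mathcal R(\theta).
\end{equation}
Each entry of $\mathcal L$ is a linear combination of at most two measured values, with coefficients bounded in terms of $\Omega_0$. The map $\mathcal R$ collects the last terms of Eqs.~\eqref{eq:inv1} and~\eqref{eq:inv2}.

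Expand those terms in powers of $1/z$, starting at the first power. The coefficient of $z^{-n}$ is a sum of at most $C^n$ products, each with at most $n+3$ bounded factors. Hence there are deterministic weights $\kappa_{ii'}\ge0$ such that, on $\mathcal B$,
\begin{equation}
|\mathcal R(\theta)_i-\mathcal R(\tilde\theta)_i|\le\sum_{i'}\kappa_{ii'}|\theta_{i'}-\tilde\theta_{i'}|,\qquad \sup_i\sum_{i'}\kappa_{ii'}\le C/\Omega_0\le\tfrac12 .
\end{equation}
Here $C$ does not depend on $\Omega_0$, and the last inequality fixes our choice of $\Omega_0$.

Start from any point of $\mathcal B$. Let $\theta^{(n+1)}$ be the entrywise projection of $\mathcal L(\hat\Gamma)+\mathcal R(\theta^{(n)})$ onto $\mathcal B$. Projection cannot increase the distance to the true value, so Minkowski's inequality gives
\[
\sup_i\|\theta^{(n+1)}_i-\theta_i\|_4\le C\eps+\tfrac12\sup_i\|\theta^{(n)}_i-\theta_i\|_4 .
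\]
After $\bigO(\log(1/\eps))$ iterations, every entry has error $\bigO(\eps)$. No union bound over sites is needed, and the estimates need not be independent.

We convert these to estimates $\hat g$, $\hat v$ and $\hat K$, taking real parts, symmetrizing $\hat K$, and clipping each entry to its allowed interval. Every entry has error $\bigO(\eps)$ in $\|\cdot\|_4$. The gap has not been used. This proves Theorem~\ref{thm:main} for $v$ and $K$.

\subsection{Learning the fermionic coefficients}\label{sec:dc}

An oscillating meter averages $\lambda_a$ to zero, so the $\lambda_a$ must be measured at $\Omega=0$. We now assume that $H$ is gapped. A \emph{static test} has only meter channels, with amplitudes $\kappa w(s)f^0_\alpha$. All tests of a batch share $\kappa$ and $t$. For a given test put
\[
\nu=\sum_\alpha f^0_\alpha\lambda_{a_\alpha},\qquad F^0=\sum_\alpha f^0_\alpha v_{a_\alpha},
\]
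where the sums run over its own channels. Let $G^0=\sum_\alpha f^0_\alpha\sZ_\alpha v_{a_\alpha}$, summed over the channels of all other tests. The entries of $G^0$ have bounded norm.

Insert Eq.~\eqref{eq:adiabatic}, with $\cS=JK^{-1}$, into Eq.~\eqref{eq:Phi}. As before, the term $l=1$ vanishes, and the higher terms and the remainder are $o(1)$. On the range of $\Pi$,
\begin{equation}\label{eq:static}
\Phi=2\kappa\mu_1t\,\nu-2\kappa^2\mu_2t\,(F^0)^{\tp}K^{-1}G^0+o(1).
\end{equation}
At stage $i$ choose $t=\max(\eps^{-1/2},t_i/(2\mu_1))$ and $2\kappa\mu_1t=t_i$. Then Eq.~\eqref{eq:criterion} holds whenever
\begin{equation}\label{eq:b}
b\ge C\,\|(F^0)^{\tp}K^{-1}G^0\| .
\end{equation}

The second term of Eq.~\eqref{eq:static} is the static displacement caused by the other meters. It decays with distance, but at any fixed spacing between the tests it would eventually destroy the signal. We remove it by choosing $F^0$ so that $K^{-1}F^0$ is almost exactly local. Up to a common constant factor that ensures $|f^0_\alpha|\le1/n$, we use two kinds of test.
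\begin{enumerate}
\item For each $x\in\cQ$, a test at the site of $x$ uses the anchors $a(y)$ with weights $\hat K_{xy}/\hat g_y$, for $y\in\cQ$ within distance $\ell$. Then $F^0=Ke_x+\zeta$.
\item For each term $a$ that is not an anchor, a test uses $a$ with weight $1$ and the anchors $a(y)$ with weights $-\hat v_{ay}/\hat g_y$. Then $F^0=\zeta$.
\end{enumerate}
In both cases the residual $\zeta$ has bounded support. Its $\ell^1$ norm $|\zeta|_1$ is at most a constant times the sum of $\bigO(1)$ estimation errors from Section~\ref{sec:ac}, so $\||\zeta|_1\|_4=\bigO(\eps)$.

By the definition of a batch, $G^0$ vanishes at the site of the test. For the first kind of test, therefore,
\[
(F^0)^{\tp}K^{-1}G^0=G^0_x+\zeta^{\tp}K^{-1}G^0=\zeta^{\tp}K^{-1}G^0 ,
\]
and the same final expression holds for the second kind. By Eq.~\eqref{eq:decay} we can take $b=C|\zeta|_1$. This depends only on the accuracy of the test's own weights, so a poor estimate elsewhere in the lattice does no harm.

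Write $u_y=\lambda_{a(y)}/\hat g_y$, which is bounded. By Lemma~\ref{lem:rpe}, in time $\bigO(1/\eps)$ we obtain estimates with RMS error $\bigO(\eps)$ of
\begin{equation}\label{eq:linear}
\nu_x=\sum_{y\in\cQ}\hat K_{xy}u_y,\qquad \nu_a=\lambda_a-\sum_{y\in\cQ}\hat v_{ay}u_y .
\end{equation}

It remains to solve for $u_x$. Let $\mathcal N$ be the part of $\cQ$ within distance $L$ of $x$, and let $\hat K_{\mathcal N}$ be the corresponding principal submatrix. If $\hat K_{\mathcal N}\ge\omega_0/2$, set
\[
\hat u_x=\sum_{y\in\mathcal N}(\hat K_{\mathcal N}^{-1})_{xy}\,\hat\nu_y .
\]
Otherwise set $\hat u_x=0$.

The second alternative requires some entry of $\hat K_{\mathcal N}$ to be wrong by at least a constant. By the fourth-moment bound this has probability at most $CL^d\eps^4$, so it adds $\bigO(\eps^2)$ to the mean square error. In the first alternative, the geometric series used for Eq.~\eqref{eq:decay} gives $|(\hat K_{\mathcal N}^{-1})_{xy}|\le Ce^{-c\dist(x,y)}$ with deterministic constants. Also, $\hat K_{\mathcal N}u_{\mathcal N}$ agrees with $(\nu_y)_{y\in\mathcal N}$ except for bounded terms at distance more than $L-\ell$ from $x$. Hence
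\[
|\hat u_x-u_x|\le C\sum_ye^{-c\dist(x,y)}|\hat\nu_y-\nu_y|+Ce^{-cL/2},
\]
and the right side has RMS value $\bigO(\eps)$. Finally, $\lambda_{a(x)}=\hat g_xu_x$, and Eq.~\eqref{eq:linear} gives the other $\lambda_a$.

The complete protocol is as follows.
\begin{enumerate}
\item Assign two frequencies above the bosonic spectrum to each site. Run RPE on the oscillating tests, in $\bigO(1)$ batches.
\item Recover $\hat g$, $\hat v$ and $\hat K$ by fixed-point iteration.
\item Use these estimates to choose the weights of the static tests. Run RPE on them, in $\bigO(1)$ batches.
\item Solve the local linear systems for the $\lambda_a$.
\end{enumerate}
Each batch takes time $\bigO(1/\eps)$ and $\bigO(\log^2(1/\eps))$ experiments. Each step of length $\tau$ uses $\bigO(N)$ two-mode unitaries. This completes the proof of Theorem~\ref{thm:main}.

\subsection{Learning a general harmonic environment}\label{sec:general}

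To prove Theorem~\ref{thm:general}, we use batches whose tests are more than $L$ apart. This multiplies the number of batches by $\bigO(L^d)$.

If $H$ is gapped, use static tests with the single channel $a$. Equation~\eqref{eq:b} holds with $b=Ce^{-cL/2}\le\eps$, so we obtain every $\lambda_a$ in time $\bigO(\eps^{-1}\log^d(1/\eps))$.

For oscillating tests, the condition on frequency differences in Lemma~\ref{lem:ac} is now empty. We can therefore estimate $\chi_{ab}$ at any prescribed frequencies in the allowed range, and $\chi_{ab}(-\Omega)$ is the complex conjugate of $\chi_{ab}(\Omega)$. Only pairs at bounded distance are needed, since $m^{(n)}_{ab}$ vanishes when the terms are more than $(n+2)\ell$ apart. With $\xi=1/(i\Omega)$,
\[
\chi_{ab}=\sum_{l\ge0}m^{(l)}_{ab}\,\xi^{l+1},\qquad |m^{(l)}_{ab}|\le C(\Omega_0/2)^l .
\]
We extrapolate to $\xi=0$. Take $p=\lceil\log_2(1/\eps)\rceil$ and the frequencies $\Omega_j=p\Omega_0/j$ for $j=\pm1,\dots,\pm p$. Put
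\[
c_j=(-1)^{j+1}\binom{2p}{p+j}\Big/\binom{2p}{p}.
\]
Then $|c_j|\le1$. The finite difference of order $2p$ annihilates polynomials of lower degree, so $\sum_{j\ne0}c_j\,j^l=\delta_{l0}$ for $0\le l<2p$. Writing $\xi_j=1/(i\Omega_j)$, we get
\[
\sum_{j\ne0}c_j\,\xi_j^{-n-1}\Bigl(\chi_{ab}(\Omega_j)-\sum_{l<n}m^{(l)}_{ab}\,\xi_j^{l+1}\Bigr)=m^{(n)}_{ab}+\bigO(p\,4^{-p}).
\]
This determines $m^{(0)}_{ab},\dots,m^{(n)}_{ab}$ in turn. For fixed $n$, the truncation errors and the errors in the $\chi_{ab}(\Omega_j)$ are amplified by a factor $\mathrm{poly}(p)$. Applying Lemma~\ref{lem:ac} at accuracy $\eps/\mathrm{poly}(p)$ proves Theorem~\ref{thm:general}.

\section{Discussion}\label{sec:discussion}

We have shown that a gapped, anchored electron--phonon Hamiltonian can be learned in full at the Heisenberg limit, at a cost independent of system size, by Gaussian operations on the electrons. The phonons are never cut into clusters, cooled or observed. The protocol works because their response to a force is independent of their state, and because their spectrum leaves room to measure that response without absorption. For the same reason, it reveals nothing about their temperature.

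Two restrictions cannot simply be dropped. The first is the gap. If $Ku=0$, displacing the bosons by $u$ changes each $\lambda_a$ by $v_a\cdot u$ and commutes with every operation on the fermions. These coefficients are then not identifiable when the bosonic state is unknown. The second is the presence of a coupling that can create bosons. The Bose--Fermi Hubbard model, also raised in \cite{MH}, conserves boson number. If its bosons start in the vacuum they stay there, and their parameters have no effect on the fermions. Our theorems do not cover that model, and no theorem can do so without access to the bosons or an assumption on their state.

Other restrictions may be artifacts of the method. We assume ideal, instantaneous pulses. Their number is polynomial in $1/\eps$, with an exponent that we have not optimized and that is larger than the quadratic one in \cite{MH}. We use polynomial growth of the graph, whereas \cite{MH} needs only bounded degree. Our lower bound comes from the fermionic coefficients, and we do not claim that $1/\eps$ is optimal for the bosonic parameters alone, since resonant driving can amplify their effect. The most interesting open case is that of anharmonic phonons. Their response depends on their state, and it is not clear whether they can be learned at the Heisenberg limit without being touched.

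\appendix

\section{Analysis of reshaping error}\label{app:reshape}

We prove Lemma~\ref{lem:pulses}. The bound must be uniform in $N$ even though $H$ is unbounded and the bosons are never reset. We compare with $\bar H$ in the Heisenberg picture and control the error by the weighted local energy
\[
\cE=\sum_x\varpi(x)\,(1+r_x^2).
\]
For finite $N$, every Hamiltonian below is quadratic in $r$ plus a linear term with bounded coefficients. Its evolution preserves Schwartz vectors. We compute on these and extend to states with finite second moments by approximation. Mixed states are purified.

\emph{Step 1: a bound on the second moments.} Dilate all preparations, measurements, random choices and feedback to unitaries that commute with $r$. During evolution under any $U^\dagger HU$ or $\bar H$, the Heisenberg equation is $\dot r=Ar+Jh(s)$. Each $h_x(s)$ is a bounded operator of norm at most $C$. Thus
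\[
r(s)=e^{sA}r+\int_0^se^{(s-s')A}Jh(s')\,ds' .
\]
By Eq.~\eqref{eq:cone}, the absolute row sums of $e^{sA}$ are at most $CT^{d+1}$ for $s\le T$. With Eq.~\eqref{eq:theta} this gives $\langle r_x(s)^2\rangle\le CT^{2d+4}\Theta$. Therefore
\begin{equation}\label{eq:apriori}
\E\langle\cE\rangle\le T^C\Theta
\end{equation}
at every time in the protocol, where $\E$ averages over earlier outcomes. The same bound holds if the current step is run with $\bar H$ in place of $U^\dagger HU$.

\emph{Step 2: a double commutator.} Let $\bar H$ have its amplitudes frozen during each step, and let $O=O(s)$ be given by Lemma~\ref{lem:exact} for these amplitudes. Let $H'$ be either $U^\dagger HU$ or $\bar H$. We claim that for every normalized $\psi$,
\begin{equation}\label{eq:double}
|\langle\psi|[H',[H',O]]|\psi\rangle|\le T^C\langle\psi|\cE|\psi\rangle .
\end{equation}

Sum over the $2^k$ configurations of the fillers of the test. For each configuration, the corresponding part of $O$ has the form $O_0\mathcal W$. Here $O_0$ acts on the register of the test and has norm at most one, and
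\[
\mathcal W=e^{2iy\cdot r}\prod_je^{2i\vartheta_j}.
\]
The product runs over the other tests, and $\vartheta_j$ is an even Hermitian operator on the register of test $j$. By Eq.~\eqref{eq:cone}, $|y_x|\le T^C\varpi(x)$ and $\|\vartheta_j\|\le T^C\varpi(j)$.

Write $H'$ as a sum of terms $h$ of bounded range, with $\bigO(1)$ terms near each site. Each is either a number times $r_xr_{x'}$ or an even fermionic operator times an affine function of $r$. Since $\mathcal W$ is a product of local unitaries,
\[
[h,\mathcal W]=\Delta_h\mathcal W,\qquad \Delta_h=h-\mathcal Wh\mathcal W^\dagger ,
\]
where $\Delta_h$ is supported near $h$. It has degree at most one in $r$, with fermionic coefficients of norm at most $T^C\varpi(h)$. Hence
\[
[H',O_0\mathcal W]=\sum_hD_h\mathcal W,\qquad D_h=[h,O_0]+O_0\Delta_h .
\]
The operator $D_h$ obeys the same bounds on its degree and coefficients, and is supported near $h$ and near the test. Commuting once more,
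\[
[H',[H',O_0\mathcal W]]=\sum_h[H',D_h]\,\mathcal W+\sum_{h,h'}D_h\Delta_{h'}\mathcal W .
\]
Only $\bigO(1)$ terms of $H'$ contribute to $[H',D_h]$. The right side is therefore a polynomial of degree at most two in $r$, with fermionic coefficients, times $\mathcal W$. The coefficients have total norm at most $T^C$, and those of the monomials containing a given $r_x$ have total norm at most $T^C\varpi(x)$. A quadratic monomial with coefficient $B$ satisfies
\[
|\langle\psi|B\,r_xr_{x'}\mathcal W|\psi\rangle|\le\|B\|\,\|r_x\psi\|\,\bigl(\|r_{x'}\psi\|+2\max_{x''}|y_{x''}|\bigr).
\]
The monomials of lower degree are bounded in the same way. Summing proves Eq.~\eqref{eq:double}.

\emph{Step 3: telescoping.} Replace the pulsed steps by steps of $\bar H$ one at a time, starting from the last. Each difference compares two evolutions of the same operator $O$ for time $\tau$, in the actual state at the start of that step. Use
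\[
e^{i\tau H'}Oe^{-i\tau H'}=O+i\tau[H',O]-\int_0^\tau(\tau-s)\,e^{isH'}[H',[H',O]]\,e^{-isH'}\,ds .
\]
The pulse $U$ is drawn independently of the current state, so the first-order terms cancel by Lemma~\ref{lem:average}. By Eqs.~\eqref{eq:double} and~\eqref{eq:apriori}, the absolute value of the remaining difference has mean at most $\tau^2T^C\Theta$. There are at most $T/\tau$ steps, so
\[
\E\,\bigl|\langle X+iY\rangle-2\Tr(\rho\,O(0))\bigr|\le\tau T^C\Theta .
\]

\emph{Step 4: removing the bosonic operator.} The smooth amplitudes have derivatives at most $C/\eps$. Freezing them during each step changes $y_x(0)$ by at most $\tau T^C\varpi(x)$, and changes $\Phi$ by at most $\tau T^C$ in norm. For any real vector $y$,
\[
\|(e^{2iy\cdot r}-1)\psi\|\le2\sum_x|y_x|\,\|r_x\psi\| .
\]
Apply this for each filler configuration, using Eqs.~\eqref{eq:rem} and~\eqref{eq:apriori}. It gives
\[
\E\,\bigl|\Tr(\rho\,O(0))-\Tr(\rho\,\sigma^+e^{i\Phi})\bigr|\le C_m(\tau+\eps^m)\,T^C\Theta ,
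\]
where the exponent $C$ does not depend on $m$. Recall that $T=\eps^{-2}$ and $\Theta\le\eps^{-1/\gamma}$. Taking $m$ to be a large enough constant and $\tau$ to be of order $\eps^m$ makes the total error at most $\eps^5$. This proves Lemma~\ref{lem:pulses}.

\section{Root-mean-square error of phase estimation}\label{app:rpe}

We prove Lemma~\ref{lem:rpe}, following the method of \cite{KLY}. At stage $i$, let $\hat z_i$ be the complex number whose real and imaginary parts are the sample means of the two types of outcome. Put $\hat\nu_{-1}=0$. Let $\hat\nu_i$ be a solution of $\hat\nu_it_i=\arg\hat z_i \pmod{2\pi}$ closest to $\hat\nu_{i-1}$, with $\arg0=0$. The output is $\hat\nu=\hat\nu_I$. In every case $|\hat\nu_i-\hat\nu_{i-1}|\le\pi/t_i$.

Call stage $i$ \emph{good} if $|\hat z_i-e^{i\nu t_i}|\le1/2$. The argument of $\hat z_i$ is then correct to within $\pi/6$. If $|\hat\nu_{i-1}-\nu|\le\pi/(3t_i)$, a good stage selects the correct solution and gives
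\[
|\hat\nu_i-\nu|\le\frac{\pi}{6t_i}=\frac{\pi}{3t_{i+1}} .
\]
The hypothesis holds for $i=0$ because $|\nu|\le1/t_0$. Hence, if all stages before stage $i$ are good,
\begin{equation}\label{eq:firstbad}
|\hat\nu-\nu|\le\frac{\pi}{3t_i}+\sum_{i'\ge i}\frac{\pi}{t_{i'}}\le\frac8{t_i}.
\end{equation}
In particular, the error is always at most $8\nu_0$. If every stage is good, it is at most $\eps$.

Let $\mathcal F_i$ be the event that, at stage $i$, one of the two sample means differs by more than $1/8$ from the average of the corresponding conditional means. By the Azuma--Hoeffding inequality, $\Pr(\mathcal F_i)\le4e^{-n_i/128}\le32^{-(I-i+1)}$ when the constant in $n_i$ is large enough.

Outside the exceptional event of the lemma, a stage is good unless $\mathcal F_i$ occurs or $bt_i>1$. In the latter case Eq.~\eqref{eq:firstbad} gives error at most $8b$. Therefore
\[
\E|\hat\nu-\nu|^4\le\eps^4+8^4\,\E b^4+(8\nu_0)^4\eps^4+\sum_{i=0}^I\Bigl(\frac8{t_i}\Bigr)^432^{-(I-i+1)} .
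\]
Since $t_i^{-4}\le16^{I-i}\eps^4$, the last sum is $\bigO(\eps^4)$. This proves the lemma.

\end{document}
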